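# Two campaigns suffice: the complexity of decentralized epidemic management with opinion dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limits of equilibrium computation in the epidemic–opinion game of Lindamulage De Silva, Lasaulce, Morărescu and Varma. With interval action sets and no further constraints, the centralized problem is convex. We prove that finding an additive approximate equilibrium is PPAD-complete with two influence campaigns, even if the influence graph is constant and all regions have the same cost weights and action intervals. One campaign can be solved in polynomial time. We also determine, up to an absolute factor, the accuracy at which hardness begins. With a constant number of regions and a time-varying graph, the problem is PPAD-complete at exponentially small accuracy but has a pseudo-polynomial algorithm. Finally, with two campaigns and one region allowed to differ from the others, it is NP-hard to approximate the Price of Anarchy within any constant factor. After adding one opinion cap, it is also NP-hard to decide whether a generalized Nash equilibrium exists.

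## I. Introduction

When regions manage an epidemic separately, a central authority would like to predict their decisions and to know what the lack of coordination costs. Building on [2], the authors of [1] proposed a game for this purpose. Each region restricts contacts and runs campaigns that attenuate the opinions reaching it. Control costs are logarithmic, so the centralized problem is convex, as in the geometric programming approach of [3]. The method of [1] is to compute an equilibrium, compute the optimum, and report the ratio of their costs, the Price of Anarchy (PoA). The equilibrium is stated to be unique and to be the limit of a gradient flow in a convex auxiliary game. No running time is given. We ask whether any efficient algorithm can carry out this method.

Equilibrium computation is known to be PPAD-hard for general concave games [4], for public goods games on directed networks [5], and for a population game of contagion [6]. These results do not settle our question, because their models allow directed payoff interactions to be prescribed. In [1], the epidemic couples the regions through a single number, the global reproduction number, which all of them want to reduce. We know of no previously published complexity lower bound for this game.

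We make three contributions. First, we show that hardness begins at exactly two campaigns. It comes from the coupling of the two layers: with two campaigns, removing either the private cost of opinions or the global epidemic cost makes the game tractable. Second, we settle the case of a large constant number of regions. Third, we show that the outputs of the method, including the PoA, are NP-hard to obtain. Our PPAD reductions start from [7] and [8] and pass through equations of the public goods type studied in [5]. The new step is to produce these equations from the shared reproduction number.

Sec. II recalls the model, Sec. III states the results, and Sec. IV concludes. The proofs are in the Appendix.

## II. Problem statement

### A. Dynamical system model

There are $K$ regions and $N+1$ campaigns, indexed by $n=0,\dots,N$. Region $k$ chooses physical controls $u_{k\ell}$ on the arcs with $\beta^0_{k\ell}>0$ and influence controls $v_{k\ell}(n)$ on the arcs with $p_{k\ell}(n)>0$. Opinions start at $\theta(0)\in[0,1]^K$ and follow
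$$\theta_k(n+1)=\sum_\ell v_{k\ell}(n)\,p_{k\ell}(n)\,\theta_\ell(n).$$
The networked SIR epidemic enters the costs through the matrices
$$M_{k\ell}(n)=\big(\beta^0_{k\ell}-u_{k\ell}+\theta_k(n)\widehat\beta_{k\ell}\big)/\gamma_k .$$
The spectral radius $\rho(n)$ of $M(n)$ is the global reproduction number. The row sum $R_k(n)$ is the local one.

**Assumption 1.** Each $P(n)=[p_{k\ell}(n)]$ is row-stochastic. The nonnegative matrices $B^0$ and $\widehat B$ are irreducible and have the same support. Controls range over intervals $[u^{\min}_{k\ell},u^{\max}_{k\ell}]\subset[0,\beta^0_{k\ell})$ and $[v^{\min}_{k\ell},v^{\max}_{k\ell}]\subset(0,1]$. All data are rational and listed in binary.

### B. Game model

As in [1], Region $k$ minimizes
$$J_k=-a_k\sum_\ell\ln\Big(1-\frac{u_{k\ell}}{\beta^0_{k\ell}}\Big)-c_k\sum_{n,\ell}\ln v_{k\ell}(n)+\sum_{n=0}^{N+1}\Big(b_k^{\rm local}R_k(n)+b_k\rho(n)+d_k\theta_k(n)\Big).$$
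The weights are nonnegative, and $b_k>0$ unless stated otherwise. The private weight on the region's own opinion is
$$w_k=d_k+b_k^{\rm local}\sum_\ell\widehat\beta_{k\ell}/\gamma_k,\qquad w=\max_k w_k .$$
A game is *uniform* if all regions have the same five cost weights, recovery rate and action intervals.

The model also allows budgets and caps, such as $\theta_k(n)\le\theta_k^{\max}$. We omit them, except in Proposition 4(iii). There we use Definition 1 of [1]: at a generalized Nash equilibrium (GNE), each region minimizes its cost subject to its own constraints.

A profile is an *$\varepsilon$-equilibrium* if no region can lower its cost by more than $\varepsilon$. The PoA is the largest equilibrium value of $J=\sum_kJ_k$, divided by $\min J$.

We call $-\ln(1-u_{k\ell}/\beta^0_{k\ell})$ and $-\ln v_{k\ell}(n)$ the *efforts*. Opinions and the nonzero entries of $M(n)$ are sums of exponentials of linear forms in the efforts. By Kingman's theorem [9], a matrix whose nonzero entries are log-convex has a log-convex spectral radius. The Perron root is also simple. Hence each $J_k$ is convex and smooth in the efforts. Equilibria therefore exist [10], and the centralized problem is a convex program.

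## III. Equilibrium complexity analysis

### A. What can be computed

Let $\Lambda\ge2$ bound the cost weights, the entries of $B^0$ and $\widehat B$, and the numbers $\gamma_k^{\pm1}$, $1/(\beta^0_{k\ell}-u^{\max}_{k\ell})$ and $1/v^{\min}_{k\ell}$. The input includes a rational $\varepsilon>0$ in binary.

**Proposition 1.**

(i) An $(Nw+\varepsilon)$-equilibrium can be computed in polynomial time. In particular, so can an $\varepsilon$-equilibrium if $N=0$ or $w=0$.

(ii) If $N=1$ and all $b_k=0$, an $\varepsilon$-equilibrium can be computed in polynomial time.

(iii) For fixed $K$, an $\varepsilon$-equilibrium can be computed in time polynomial in the input size, $\Lambda$ and $1/\varepsilon$.

(iv) In general, computing an $\varepsilon$-equilibrium is in PPAD.

*Proof.* See Appendix-C.

The simulations of [1] have $w=0$, so they fall under (i).

### B. Hardness of equilibrium determination

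**Proposition 2.** There is an absolute constant $\varepsilon_0>0$ such that, for every $N\ge1$, computing an $\varepsilon_0Nw$-equilibrium of a game with $N+1$ campaigns and $w>0$ is PPAD-hard. For $N=1$ this holds for uniform games with a constant influence matrix that has a bounded number of nonzero entries per row.

*Proof.* See Appendix-D.

Unless PPAD is solvable in polynomial time, Proposition 1(i) is therefore optimal up to a constant factor.

The mechanism is as follows. A listener who filters a speaker in the second campaign does so until its marginal benefit equals the price. What it lets through is then independent of the speaker's opinion. The speaker still pays, through $\rho(2)$, for what gets through. So the speaker responds to the listener's epidemic neighbors, while they do not respond to the speaker. Such one-way links can carry a computation.

**Proposition 3.** There is a constant $K_0$ such that computing an $\varepsilon$-equilibrium is PPAD-hard for games with $K_0$ regions. Here $N$ is part of the input, $P(n)$ varies with $n$, weights may differ between regions, and $\Lambda$ and $1/\varepsilon$ may be exponentially large.

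*Proof.* See Appendix-E.

By Proposition 1(iii), large numbers are needed here, under the same assumption on PPAD.

### C. Efficiency measures and existence

**Proposition 4.** The following problems are NP-hard for two campaigns and a constant influence matrix.

(i) For uniform games, distinguish "every equilibrium has $\rho(n)<1$ for all $n$" from "some equilibrium has $\rho(2)>1$".

(ii) For any fixed $\Gamma>1$ and games that are uniform apart from one region, distinguish $\mathrm{PoA}\le1+1/\Gamma$ from $\mathrm{PoA}\ge\Gamma$.

(iii) For games that are uniform apart from one region, which has an opinion cap, decide whether a GNE exists. This holds even if some profile satisfies the cap strictly.

*Proof.* See Appendix-F.

*Remark 1.* The uncapped games in this proof have a different equilibrium for each truth assignment of a formula, and the capped ones may have no GNE. So Proposition 1 of [1] does not hold as stated. Its auxiliary game gives each product of controls along an influence path to the path's last region as a separate variable, without the identities that relate these products. That changes the game. By Proposition 2, no polynomial-time reformulation as an efficiently solvable convex problem can repair this, unless PPAD is solvable in polynomial time.

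## IV. Summary and conclusions

Three conclusions follow.

1. Convex optimization finds an equilibrium when there is one campaign or when opinions have no private cost.
2. A second campaign makes prediction PPAD-hard, even among regions with equal weights.
3. The optimum is easy to compute, but the loss from decentralization is NP-hard to estimate.

These are worst-case results, and we have not optimized $\varepsilon_0$ or $K_0$. Our instances use directed contact graphs without self-loops, and entries of $\widehat B$ much larger than those of $B^0$. We leave open the case of reciprocal contacts, and whether Proposition 4(ii) holds for fully uniform games.

## Appendix

### A. Auxiliary circuits

A *circuit* is a digraph on $\{1,\dots,m\}$ without loops or parallel arcs. Node $i$ has in-degree $\nu_i\le2$, out-degree $o_i\le2$, and a rational *ceiling* $\alpha_i$. A vector $\xi$ is a *$\delta$-solution* if each equation
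$$\xi_i=\min\Big\{\alpha_i,\ -\sum_{j\to i}\xi_j\Big\}\tag{1}$$
holds within $\delta$. The *width* is the largest number of arcs, in either direction, between a set $\{1,\dots,l\}$ and its complement. Multiplying all ceilings by a positive factor rescales solutions and errors by that factor.

In the variables $\alpha_i-\xi_i$, (1) is the best-response system of a directed public goods game [5], [11] with individual targets. Write $[y]$ for the truncation of $y$ to $[0,1]$.

**Lemma 1.** Consider a system
$$y_g=\Big[\kappa_g+\sum_h\kappa_{gh}y_h\Big]\tag{2}$$
with integer coefficients. Let the integer $D\ge1$ bound all sums $|\kappa_g|+\sum_h|\kappa_{gh}|$ and $\sum_g|\kappa_{gh}|$. There is a circuit with $O(D)$ nodes per equation, ceilings in $[-2D,2D]$, and a node for each $y_g$, whose $\delta$-solutions satisfy (2) within $O(D^2\delta)$ when $D^2\delta$ is small enough. If $D=O(1)$ and the unknowns are ordered so that $O(1)$ dependencies cross each cut, the width is $O(1)$.

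*Proof.* Give nodes the ceiling $2D$ by default. While this ceiling is inactive, a node negates the sum of its inputs. A path starting at $y_h$ thus supplies copies of $\pm y_h$, each with a spare outgoing arc. A node with no input and ceiling $-1$ supplies $-1$. From these we form $-f_g$, where $f_g$ is the argument in (2).

Follow this node by a path of three nodes with ceilings $1$, $0$ and $2D$. They carry $\min\{1,f_g\}$, $-[f_g]$ and $y_g=[f_g]$. Whatever enters this path, its output lies within $O(\delta)$ of $[0,1]$. Hence all partial sums have modulus at most $D+O(D^2\delta)<2D$, and the default ceilings are inactive. Each of the at most $D$ terms has error $O(D\delta)$. For the width, list the nodes of each equation consecutively. ∎

### B. Simulation of a circuit by the game

Fix an integer $Q\ge8$, and scale the circuit so that $|\alpha_i|\le\alpha:=1/4-1/Q$. Put
$$\phi_i(z)=\frac{Qz}{(1-z)^{o_i}},\qquad \bar s_i=\phi_i(\tfrac12+\alpha_i)\in[2,12Q],\qquad d=12Q,\qquad p=\frac1{96Q}.$$
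Implied constants below depend only on $Q$ and, for Game B, on the width.

We first describe the quantities the game will produce. Each node $i$ has a *level* $s_i\in(0,\bar s_i]$ and $r$ *cells*. A cell of $i$ has its own numbers $v\in(0,1]$ and $t_j\in(0,s_j]$, one $t_j$ for each arc $i\to j$. Its *value* is
$$z=\frac{v\,s_i}{Q}\prod_{j:\,i\to j}t_j .$$
Let $L_i$ be the total value of the cells of $i$ and of its in-neighbors. Let $\Delta_i=r(1+\nu_i)/2$ and $\xi_i=\phi_i^{-1}(s_i)-\frac12$.

**Lemma 2.** Let $\sigma$ be small enough. Suppose that all the quantities
$$\max\{v,\ pvs_i+z\},\qquad\max\{t_j/s_j,\ t_j+z\},\qquad\max\{s_i/\bar s_i,\ L_i/\Delta_i\}\tag{3}$$
equal $1+O(\sigma)$. Then $\xi$ is an $O(\sigma)$-solution, each cell of $i$ has value $\frac12+\xi_i+O(\sigma)$, and
$$(L_i-\Delta_i)/r=\xi_i+\sum_{j\to i}\xi_j+O(\sigma).\tag{4}$$
If the third condition is replaced by $s_i=\bar s_i$ on a set $F$ of nodes, the same holds with (1) replaced by $\xi_i=\alpha_i$ on $F$.

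*Proof.* Let $\zeta_i=\frac12+\xi_i\le\frac12+\alpha_i$. The function
$$g(z)=z-(s_i/Q)\max\{1-z,0\}^{o_i}$$
has slope at least $1$ and vanishes at $\zeta_i$; the power is read as $1$ if $o_i=0$. The second condition gives $t_j\le1-z+O(\sigma)$. Hence $g(z)\le O(\sigma)$ and $z\le\zeta_i+O(\sigma)$. It follows that $pvs_i+z\le\frac78+O(\sigma)$, so $v=1-O(\sigma)$.

Suppose that $s_i<3/2$. Then $i\notin F$, $s_i/\bar s_i<3/4$ and $\zeta_i<3/(2Q)$. Therefore
$$\frac{L_i-\Delta_i}{r}\le\frac3{2Q}-\frac12+2\alpha+O(\sigma)=-\frac1{2Q}+O(\sigma),$$
contradicting the third condition. So all levels are at least $3/2$.

Now $t_j/s_j\le\frac23+O(\sigma)$, which forces $t_j=1-z+O(\sigma)$. Thus $g(z)=O(\sigma)$ and $z=\zeta_i+O(\sigma)$, proving (4). Since $\phi_i'\ge Q$, the third condition gives
$$\max\Big\{\xi_i-\alpha_i,\ \xi_i+\sum_{j\to i}\xi_j\Big\}=O(\sigma),$$
which is (1) within $O(\sigma)$. ∎

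**Lemma 3.** Fix $X>0$ and let $0\le A\le e^X$. Suppose that $f'(x)=1-Ae^{-x}+O(\eta)$ on $[0,X]$. If $f(x)\le\min f+O(\eta)$, then $\max\{e^{-x},Ae^{-x}\}=1+O(\sqrt\eta)$.

*Proof.* Let $x^*=\ln\max\{1,A\}$ and $y=x-x^*$. Note that $y\ge0$ if $A<1$. Then
$$O(\eta)\ge\int_{x^*}^x(1-Ae^{-q})\,dq=y-\min\{1,A\}(1-e^{-y})\ge y-1+e^{-y}\ge e^{-X}y^2/2 .$$
The maximum in the statement equals $e^{-y}$. ∎

**The epidemic layer.** We build two games with a small parameter $\eta$. In both, the epidemic graph is a union of directed 4-cycles that share one region, the *hub*.

A *cell cycle* of order $o$ contains one *driver*, $o$ *receivers* and $2-o$ *idle* regions. Every other region introduced below gets its own cycle with two idle regions. Unless stated otherwise, every arc has $\beta^0=1$. On an arc entering a region, that is, in its row, set
$$\widehat\beta=\frac{d\,\eta^{o-3}}{pQ}\ \text{ for a driver},\qquad \widehat\beta=\frac d\eta\ \text{ for a receiver},\qquad\widehat\beta=1\ \text{ otherwise}.$$
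All recovery rates equal an arbitrary $\gamma>0$. Let $S_n$ be the sum, over the cycles, of the product of the four entries of $\gamma M(n)$. Following the Perron eigenvector around each cycle gives $\rho(n)=S_n^{1/4}/\gamma$.

Set $b_k^{\rm local}=0$ and $b_k=b=4\gamma\eta^3C^{3/4}$, with $C$ specified below. For the derivative $\partial$ in any effort,
$$b\,\partial\rho(n)=(C/S_n)^{3/4}\,\eta^3\,\partial S_n .\tag{5}$$

A region *listens to* another if it puts its whole influence weight on it. By default, regions have initial opinion $0$, listen to the hub, and have $c_k=1$ and $d_k=d$. Any unassigned weight goes to the hub, whose opinion stays $0$. Influence controls lie in $[\underline v,1]$, where $\underline v=1/(11000Q^2)$.

**Game A (two campaigns).** Let $r$ be an even integer, $\eta=1/r$ and $P(0)=P(1)$. For each node $i$, introduce:

- $\Delta_i$ *sources* with initial opinion $\bar s_i/d$;
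- a *speaker* that puts equal weights on these sources;
- $r$ cell cycles of order $o_i$.

In each of these cycles, the driver puts weight $p$ on speaker $i$, and for each arc $i\to j$ one receiver listens to speaker $j$.

Let $C_0$ be the number of cycles so far. Add idle cycles until there are $C$ in total, where $C$ is the least fourth power with $C\ge C_0/\eta^4$. Physical controls lie in $[0,\frac12]$, and $a_k=a$ is a constant fixed below. The game is uniform.

Sources, speakers and cell regions have nonzero opinions only at times $0$, $1$ and $2$, respectively. Write the opinion of speaker $i$ as $s_i/d$, that of a driver as $pvs_i/d$, and that of a receiver as $t_j/d$. Then $v$ is the driver's control and $t_j/s_j$ is the receiver's control. The ratio $s_i/\bar s_i$ is the mean of the speaker's controls.

**Game B (few regions).** Let the circuit have width at most $\omega$. Take $r=1$, $N=m$, $\eta\le1/m$ and $C=\eta^{-4}$. Fix all $u_{k\ell}=0$ and all $v_{kk}(n)=1$ through the action intervals. Introduce:

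- one idle cycle with $\beta^0=1/\eta$ on its arcs;
- one cell cycle of each order $0,1,2$;
- one source with opinion $1$, which listens to itself;
- for each $\nu\in\{0,1,2\}$, a group of $2\omega+1$ *registers* with $c_k=(1+\nu)/2$ and $d_k=0$.

Let $I_j$ be the smallest integer interval containing $j$ and its in-neighbors. If $l\in I_j$ and $l\ne j$, some arc into $j$ crosses the cut just before or just after $l$. So at most $2\omega+1$ intervals contain $l$. Greedy coloring assigns to each $j$ a register of group $\nu_j$, such that nodes sharing a register have disjoint intervals.

This register acts as speaker $j$. In campaign $\min I_j-1$ it puts weight $\bar s_j/d$ on the source. In campaigns $\min I_j,\dots,\max I_j-1$ it listens to itself. Its opinion therefore has a constant value $s_j/d$ at all times in $I_j$.

In campaign $i$, the cell cycle of order $o_i$ is connected to the speakers as a cell of $i$ in Game A. It acts as that cell at time $i+1$.

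**Lemma 4.** In both games, for small enough $\eta$, every $\eta$-equilibrium satisfies the hypothesis of Lemma 2 with $\sigma=\sqrt\eta$.

Moreover, in Game A, fix at $1$ the influence controls of the speakers of a set $F$. Every equilibrium of this restricted game satisfies the $F$-version of Lemma 2. It is an equilibrium of Game A if
$$\alpha_i+\sum_{j\to i}\xi_j<-C_1\sqrt\eta\quad\text{for all }i\in F,\tag{6}$$
where $C_1$ is a large enough constant.

*Proof.* Every product over a non-idle cycle is $O(\eta^{-3})$. In Game A we always have $S_n\ge C/16$. By (5), the derivative of $b\sum_n\rho(n)$ in any physical effort is bounded by a constant. Choose $a$ to exceed that constant by at least $1$. Physical efforts are then at most $\eta$ at an $\eta$-equilibrium, and zero at an exact one.

With such efforts, $S_n/C=1+O(\eta)$ in both games, whatever the influence controls. When a cycle acts as a cell of $i$, its product multiplied by $\eta^3$ is
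$$(1+O(\eta))\Big(\frac{vs_i}Q+O(\eta)\Big)\prod_{j:\,i\to j}\big(t_j+O(\eta)\big),$$
where the error terms do not depend on influence controls. This is a multilinear polynomial in $vs_i$ and the $t_j$, with coefficients within $O(\eta)$ of those of $z$.

It follows from (5) that the derivative of $J_k/c_k$ in the relevant influence effort of Region $k$ is $1-G+O(\eta)$, where
$$G=\begin{cases}pvs_i+z&\text{for a driver},\\ t_j+z&\text{for a receiver},\\ v_e\,\bar s_iL_i/(s_i\Delta_i)&\text{for a control }v_e\text{ of speaker }i.\end{cases}\tag{7}$$
The terms $pvs_i$ and $t_j$ come from the private opinion cost. For the last case, note that $L_i$ is proportional to $s_i$ when the other controls are fixed.

- In Game A, $\partial s_i=-v_e\bar s_i/\Delta_i=O(1/r)$, and at most $3r$ cells are affected. Their errors total $O(\eta)$. The speaker's private cost and its own cycle contribute $O(1/r)=O(\eta)$.
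- In Game B, $\partial s_i=-v_e\bar s_i$ and $c_k=\Delta_i$. At most three cells are affected. The register has no private opinion cost, and its own cycle contributes $O(m\eta^3)=O(\eta)$.

In each case $G$ is the control times a factor $A$ that does not depend on that control. Levels are at most $12Q$, so $A\le6(12Q)^3/Q\le1/\underline v$. Lemma 3 now gives the first two conditions in (3). For speaker $i$ it gives
$$v_e\max\{1,\ \bar s_iL_i/(s_i\Delta_i)\}=1+O(\sqrt\eta).$$
Averaging over $e$ gives the third condition.

In the restricted game, the same argument applies to all controls that are not fixed. Under (6), equations (4) and (7) show that the derivatives in the fixed efforts are positive. These efforts are zero, so every region meets the first-order conditions of its unrestricted problem. By convexity, the profile is an equilibrium. ∎

### C. Proof of Proposition 1

We use the ellipsoid method, which minimizes an efficiently computable convex Lipschitz function on a box in time polynomial in the bit sizes of the data and of the accuracy [12].

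(i) Delete from $J_k$ the term $w_k\sum_{n\ge2}\theta_k(n)$, which lies in $[0,Nw]$. What remains is $f_k+b_k\sum_n\rho(n)$, where $f_k$ is convex and depends only on Region $k$'s efforts. So
$$\sum_n\rho(n)+\sum_kf_k/b_k$$
is a convex weighted potential [13]. Minimizing it within $\varepsilon/\max_kb_k$ gives an $\varepsilon$-equilibrium of the modified game. Restoring the deleted terms adds at most $Nw$ to the gain from any deviation.

(ii) The cost $J_k$ is a sum of two convex parts. The first depends only on $u_k$, $v_k(0)$ and $v_{kk}(1)$. The second depends only on $v_{k\ell}(1)$ and $\theta_\ell(1)$ for $\ell\ne k$. Minimize all the first parts within $\varepsilon/2$. This fixes $\theta(1)$. Then do the same for the second parts.

For (iii) and (iv), observe that the entries of $(I+M(n))^K$ lie between $(K\Lambda)^{-O(K)}$ and $(K\Lambda)^{O(K)}$. By Birkhoff's theorem [14], this matrix and its transpose contract Hilbert's projective metric by a factor $1-(K\Lambda)^{-O(K)}$. Hence the normalized Perron vectors, and with them $\nabla\rho$, have bounds and Lipschitz constants $(K\Lambda)^{O(K)}$.

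Let $g(x)$ collect each region's derivatives in its own efforts, and let $T(x)$ be the projection of $x-g(x)$ on the box. If $\|T(x)-x\|_\infty\le h$, then for every feasible $x'$ and every coordinate $e$,
$$g_e(x)(x_e-x'_e)\le h\big(|g_e(x)|+\text{length of the interval of }x_e\big).$$
By convexity, summing over a region's coordinates bounds its gain from deviating.

(iv) The map $T$ can be evaluated in polynomial time and has an exponentially bounded Lipschitz constant. Finding a point that such a map moves by at most $h$ is in PPAD [15]. An exponentially small $h$ suffices.

(iii) We use dynamic programming on a grid, as in [16]. Write $J_k$ as a linear form in the efforts plus $\sum_nH_k(x^u,\theta(n))$, where $x^u$ is the vector of physical efforts. Let $W(n)=[v_{k\ell}(n)p_{k\ell}(n)]$. Define, backward from zero values at time $N+2$,
$$\lambda_k(n)=\nabla_\theta H_k+W(n)^\top\lambda_k(n+1),\qquad\mu_k(n)=\nabla_{x^u}H_k+\mu_k(n+1).$$
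The derivatives in the efforts $x(n)$ of campaign $n$ are determined by $x(n)$, $\theta(n)$ and $\lambda(n+1)$. Those in $x^u$ are determined by $\mu(0)$.

The recursions and the condition $T(x)=x$ therefore link only consecutive vectors
$$Z(n)=\big(x^u,x(n),\theta(n),\lambda(n),\mu(n)\big).$$
For fixed $K$ these have constant dimension. Their entries and the Lipschitz constants of the equations are at most $\mathrm{poly}(N,\Lambda)$.

Rounding an equilibrium to a grid of mesh $h$ gives a sequence with a common $x^u$ and residuals at most $h\,\mathrm{poly}(N,\Lambda)$. A path search through the grid finds some sequence with these properties. Since $W(n)$ is substochastic, errors accumulate additively, in the sup norm for $\theta$ and in the $\ell_1$ norm for $\lambda_k$. The profile found thus satisfies $T(x)=x$ within $h\,\mathrm{poly}(N,\Lambda)$. Take $h=\varepsilon/\mathrm{poly}(N,\Lambda)$. ∎

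### D. Proof of Proposition 2

Pure-Circuit asks for values in $\{0,1,\bot\}$ on variables, each of which is the output of exactly one gate.

- A NOR gate outputs $1$ if both inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if it lies in $\{0,1\}$.

This problem is PPAD-hard even with bounded degrees [7, Theorem 2.1 and Remark 2].

Represent NOR by $[2-3y-3y']$, and the outputs of PURIFY by $[4y-1]$ and $[4y-2]$. Given a solution within $1/10$, read values at most $1/10$ as $0$, values at least $9/10$ as $1$, and the rest as $\bot$.

All values are at least $-1/10$. The NOR argument therefore exceeds $1$ if both inputs read $0$, and is negative if one reads $1$. PURIFY copies both bits. Its first output reads $1$ if $y\ge\frac12$, and its second reads $0$ if $y\le\frac12$. All gates are thus satisfied.

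Apply Lemma 1 with $D=O(1)$ and build Game A with $Q=8$. By Lemmas 2 and 4, for a small absolute constant $\eta$, every $\eta$-equilibrium yields such a solution. The game has polynomial size, bounded row supports in $P$, and $w=d$. This proves the case $N=1$ with $\varepsilon_0=\eta/d$.

For $N>1$, set $P(n)=I$ for $n\ge2$, fix all $v_{kk}(n)=1$, and divide the weights $b_k$ and $d_k$ by $N$. The $N$ times $n\ge2$ together contribute what time $2$ did before. Times $0$ and $1$ entered Lemma 4 only through upper bounds and error terms, and their contributions shrink. So that lemma still holds, and $\varepsilon_0Nw=\eta$. ∎

### E. Proof of Proposition 3

We use [8, Theorem 3.6] with the constant-width implementation given in that paper. Consider straight-line programs with a bounded number of variables, whose operations are constants in $[0,1]$, $[y+y']$, $[y-y']$, and $[cy]$ for rational $c\ge0$. Given such a program for $f:[0,1]^2\to[0,1]^2$, it is PPAD-hard to find $y$ with $\|f(y)-y\|_\infty\le1/10$.

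We rewrite the program in the form (2) with $D=O(1)$. Halving is given by $y'=[y-y']$. The function $y'\mapsto y'-[y-y']$ has slope at least $1$, so an error $\tau$ in the equations gives $y'=y/2+O(\tau)$.

To multiply by $c$, write $c=2^g\cdot0.c_1c_2\ldots$ in binary, with $g\ge0$. Start from $q=0$ and apply $q\leftarrow[q/2+c_jy/2]$ for $j=l,\dots,1$. Then apply $q\leftarrow[2q]$ a total of $g$ times. The result is $[cy]$ within $O(2^g(2^{-l}+l\tau))$. Constants are obtained by multiplying $1$.

Copy all live variables at each line, and feed the two outputs back to the inputs. Then $O(1)$ dependencies cross each cut, and Lemma 1 gives a circuit of bounded width.

The original program amplifies errors by at most an exponential in its size. We may therefore choose $l$ and $\log(1/\eta)$ polynomially large so that every $O(\sqrt\eta)$-solution gives the required point. Game B with $Q=8$ then has a constant number of regions and polynomial bit size. Lemmas 2 and 4 complete the reduction. ∎

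### F. Proof of Proposition 4

Given a 3-CNF formula, introduce for each variable $g$ and each clause $\chi$
$$y_g=[3y_g-1],\quad l_g^+=[4y_g-3],\quad l_g^-=[1-4y_g],\quad e_\chi=\Big[1-\sum_{l\in\chi}l\Big],$$
and let $y^*=[1-\sum_\chi e_\chi]$. Here $l_g^\pm$ represent the two literals of $g$.

Apply Lemma 1, append the output nodes described below, scale by $\alpha/(2D)$, and build Game A. All errors below are polynomial multiples of $\sqrt\eta$. An inverse polynomial $\eta$ thus makes them smaller than any prescribed inverse polynomial, while the game keeps polynomial size. We write $\approx$ for equality up to such errors. Circuit values are given before scaling.

*If the formula is unsatisfiable, every equilibrium has $y^*\approx0$.* Declare $g$ true when $y_g>\frac12$. Every false literal then has value $\approx0$. Some clause is violated and has $e_\chi\approx1$, which gives the claim.

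*If it is satisfiable, some equilibrium has $y^*\approx1$.* Take any assignment. In the three-node path that produces $y_g$, put into $F$ the node with ceiling $1$ if $g$ is true, and the node with ceiling $0$ if $g$ is false. The restricted game has an equilibrium [10].

At this equilibrium, $y_g\approx1$ for true $g$, so the node with ceiling $1$ has negated input $\approx2$. Likewise $y_g\approx0$ for false $g$, so the node with ceiling $0$ has negated input $\approx1$. Condition (6) therefore holds, and the profile is an equilibrium of Game A. If the assignment satisfies the formula, all $e_\chi\approx0$ and $y^*\approx1$.

(i) Let the circuit have $m_0$ nodes before the output is appended. Their values have modulus at most $5D$. Append $T=20Dm_0$ triples. In each, one node negates $y^*$ and feeds two nodes that negate it back. One of those two feeds the next triple. Each triple sums to $\approx y^*$. So the sum of all node values is at most $T/3$ if $y^*\approx0$, and at least $2T/3$ if $y^*\approx1$.

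At an equilibrium $u=0$. Hence $S_0$ and $S_1$ are $C+O(rm)$, while Lemma 2 gives, in the scaled values,
$$S_2=C+r\eta^{-3}\Big(\frac m2+\sum_i\xi_i+O(m\sqrt\eta)\Big).$$
Choose a rational $\gamma$ with $\gamma^4$ within $1$ of
$$C+r\eta^{-3}\Big(\frac m2+\frac{\alpha T}{4D}\Big).$$
The product $b\rho(n)$ does not depend on $\gamma$, so the equilibria are unchanged. In the unsatisfiable case all of them have $\rho(n)<1$ for all $n$. In the satisfiable case one has $\rho(2)>1$.

For the remaining parts, let $y$ be either $y^*$ or a further unknown $[1-y^*]$. By summing copies of $y$, build two nodes with value $\approx2Dy$. Feed both into a node $*$ of out-degree $0$. After scaling, $\xi_*\approx-2\alpha y$, and
$$s_*\approx\frac Q2-\Big(\frac Q2-2\Big)y .\tag{8}$$
Add an *observer* region on its own cycle. It listens to speaker $*$, with that control fixed at $1$. Its opinion is $0$ at time $1$ and $s_*/d$ at time $2$. Its cycle contributes $O(\eta^3)$ to the derivatives, so Lemma 4 still holds, whatever its weight $d_k$.

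(ii) Take $y=[1-y^*]$ and let $Q$ be a large square. Give the observer initial opinion $\sqrt Q/d$ and weight $d_k=Hd$, where $H$ bounds the sum of all other terms of $J$ over the box. Such an $H$ is easily computed. At every profile,
$$\sqrt Q+s_*\le J/H\le\sqrt Q+s_*+1 .$$
Maximal effort by speaker $*$ gives $s_*\le12Q\underline v\le1$. Hence $\sqrt Q\le\min J/H\le\sqrt Q+2$.

If the formula is unsatisfiable, (8) gives $s_*\le3$ at every equilibrium, so $\mathrm{PoA}\le1+4/\sqrt Q$. If it is satisfiable, some equilibrium has $s_*\ge Q/3$, so $\mathrm{PoA}\ge\sqrt Q/3$. It suffices to take $\sqrt Q\ge4\Gamma$.

(iii) Take $y=y^*$ and $Q=8$. Give the observer initial opinion $0$ and the cap $3/d$. Its feasible set is its whole box if $s_*\le3$, and is empty otherwise. The GNEs are therefore exactly the equilibria of the uncapped game with $s_*\le3$. By (8), $s_*\approx4-2y^*$, so a GNE exists if and only if the formula is satisfiable. Maximal effort by speaker $*$ satisfies the cap strictly. ∎
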